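# Solving Quadratic Feasibility Problems in Polynomial Time at the Exact Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a vector $z$ from $m$ quadratic measurements $z^*A_iz$, where the $A_i$ are independent Gaussian Hermitian matrices. A fixed signal is determined up to phase by $2n$ measurements in $\mathbb C^n$ and by $n+1$ measurements in $\mathbb R^n$, but existing guarantees for efficient algorithms require oversampling by a constant factor. We prove that not even one additional measurement is needed: a randomized polynomial-time algorithm recovers $z$ with high probability from exactly $2n$, respectively $n+1$, measurements. It tolerates inverse-polynomial noise. With one measurement fewer, where uniqueness fails, it returns a list of polynomial size that contains $z$. The proof shows that the $\ell_2$-loss, restricted to spheres of growing radius, has a smooth curve of local minima running from the spectral estimator to within squared distance $O(\log n/n)$ of the signal. The remaining distance is covered using side information that the algorithm simulates at polynomial cost.

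## I. Introduction

Systems of quadratic equations underlie phase retrieval, state estimation in power networks, and the reconstruction of point sets from unlabeled distances. Their common form is the *quadratic feasibility problem*. Given Hermitian matrices $A_i$ and measurements $y_i=z^*A_iz$ of an unknown vector $z$,

$$\text{find } x \quad\text{such that}\quad x^*A_ix=y_i,\qquad i=1,\dots,m. \tag{P1}$$

Thaker, Dasarathy and Nedić [1] asked when this problem is identifiable, and whether the same conditions allow it to be solved efficiently. For Gaussian matrices they treat both questions under the assumption $m>Cn$, with $C$ a large constant.

For a fixed signal, the first question has an exact answer. The signal has $n$ real degrees of freedom in the real case and $2n-1$ in the complex case, and one measurement more than this determines it almost surely [2]. We show that the second question has the same exact answer.

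The usual tools do not reach this regime. The Jacobian at the solution is a nearly square Gaussian matrix, with condition number of order $n$, so the measurement map is far from an isometry. An analysis in terms of the limiting ratio $m/n$ cannot distinguish $2n$ measurements from $2n-1$.

Our algorithm has two stages. The first minimizes the $\ell_2$-loss on a sphere and slowly increases the radius. We show that the local minimum it tracks survives until the squared radius is within a factor $1-O(\log n/n)$ of $\|z\|^2$. The second stage would be a sequence of denoising problems if we had extra noisy observations of $zz^*$. The algorithm fabricates these observations from its current estimate. We prove that this reduces its success probability by only a polynomial factor, which repetition restores.

Section II states the main results and Section III discusses related work. Section IV collects properties of the quadratic mapping. Section V analyzes the landscape, and Section VI gives the recovery algorithm. The longer proofs are in the appendices.

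## II. Main Results

### A. Notation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\beta=\dim_{\mathbb R}\mathbb F$, and put
$$N=\beta(n-1).$$
Thus $N+2$ equals $n+1$ in the real case and $2n$ in the complex case.

A random Hermitian matrix is *standard* if it is a standard Gaussian vector for the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. Over $\mathbb C$ this is the ensemble of [1]. The matrices $A_i$ are independent and standard. We write
$$\mathcal M(x)=(x^*A_ix)_{i\le m},\qquad A_\lambda=\sum_i\lambda_iA_i,\qquad d(x,z)=\|xx^*-zz^*\|_F .$$

Let $\mathcal P$ be the set of unit vectors modulo phase. It is a compact Riemannian manifold of real dimension $N$. For unit vectors $u,z$ put $s(u)=1-|u^*z|^2$, so that $d(u,z)^2=2s(u)$.

For a real symmetric matrix $H$, let $\det_+H=\det H$ if $H\succ0$, and $\det_+H=0$ otherwise. A scalar added to a matrix means that multiple of the identity. The letters $c,C$ denote positive absolute constants that may change between lines, and $n$ is always large. Running time counts real arithmetic operations, square roots, comparisons and Gaussian samples.

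### B. Main Results

We use the $\ell_2$-loss of [1] with a constraint on the norm:

$$\min\ \|y-\mathcal M(x)\|^2\quad\text{subject to}\quad\|x\|^2=r. \tag{P2}$$

Our first result concerns a square system, with as many equations as degrees of freedom.

**Theorem 1 (sketch).** *Let $m=N+1$ and $\|z\|=1$. With high probability, (P2) has a smooth curve of strict local minima, modulo phase, for $0<r\le1-C\log n/n$. It starts in the direction of the top eigenvector of $\sum_iy_iA_i$. Along it, $s\approx(1-r)/2$ and the loss is approximately $N(1-r)^3$.*

The theorem does not exclude other local minima. It says that a gradient method with warm starts never meets them. It is the first step towards our main result.

**Theorem 2 (sketch).** *With high probability, a randomized polynomial-time algorithm recovers any fixed $z\in\mathbb C^n$ from $2n$ measurements, and any fixed $z\in\mathbb R^n$ from $n+1$ measurements. With one measurement fewer, it returns a list of polynomial size containing $z$.*

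Lemma 2 shows that these counts cannot be lowered for unique recovery. The guarantee is for each fixed signal, not for all signals simultaneously. The exponent in the running time is an absolute constant, which we have not tried to make small.

## III. Related Work

Huang, Rong, Wang and Xu [2] proved that $n+1$ real or $2n$ complex generic quadratic measurements determine almost every signal. Their argument counts dimensions and gives no efficient algorithm. For $m\ge Cn$, Huang, Gupta and Dokmanić [3] analyzed Wirtinger flow from a spectral initialization, and [1] studied the global landscape, following work on real matrix sensing [4], [5]. Convex relaxation also requires oversampling by a constant factor [6]. Statistical physics predicts phase diagrams for message passing as a function of $m/n$, both for matrix sensing [7] and for phase retrieval [8].

The closest results to Theorem 2 concern *real rank-one* measurements. Andoni, Hsu, Shi and Sun [9], and later Song, Zadik and Bruna [10], solve real phase retrieval from $n+1$ samples by lattice reduction. They use the fact that each equation becomes linear once a sign is known, and the proved noise tolerance is exponentially small. Full-rank measurements have no such discrete structure. To our knowledge, no polynomial-time algorithm was known for them at the exact threshold, over either field.

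Several of our techniques come from elsewhere. Homotopy methods solve random polynomial systems over $\mathbb C$ [11], but real solution paths can end at folds. Montanari and Subag [12] find some solution of a real random system with no planted point, whereas we must find a specified one. The Kac–Rice formula is a standard way to locate the minima of random landscapes [13], [14], and Huang and Sellke [15] combine it with the following of critical points. Our second stage is a form of stochastic localization [16], [17], run with an inexact denoiser. Lemma 5 combines an interpolation in the style of Guerra [18] with a one-sided concentration inequality for concave functions, derived from [19]; see also [20].

## IV. Properties of the Quadratic Mapping

Unless stated otherwise, $\|z\|=1$. Fix a unit vector $u$ with $s=s(u)\in(0,1)$. Choose phases so that
$$z=\sqrt{1-s}\,u+\sqrt s\,v,\qquad v\perp u,\quad\|v\|=1 .$$
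The tangent space of $\mathcal P$ at $u$ is $T=u^\perp$, viewed as a real space of dimension $N$. Let $\Pi=vv^*$, which acts on $T$ as a projection of real rank $\beta$.

For Hermitian $B$, let $B_T$ be its compression to $T$, viewed as a real symmetric operator, and put
$$q(B)=u^*Bu,\qquad \xi(B)=\sqrt2\,(I-uu^*)Bu,\qquad t(B)=v^*Bv .$$
The function $u\mapsto u^*Bu$ on $\mathcal P$ has
$$\text{gradient }\ \sqrt2\,\xi(B),\qquad\text{Hessian }\ 2\,(B_T-q(B)). \tag{1}$$
Moreover,
$$z^*Bz=(1-s)\,q(B)+\sqrt{2s(1-s)}\,\langle\xi(B),v\rangle+s\,t(B). \tag{2}$$

**Lemma 1.** *If $B$ is standard, then $q(B)$, $\xi(B)$ and $B_T$ are independent, and the first two are standard Gaussian. Let $Z$ have the law of $B_T$. For unit $w,w'\in T$ and every real symmetric $P$,*
$$\operatorname{Var}\langle w,Zw\rangle=1,\qquad \mathbb E(\langle w,Zw\rangle-\langle w',Zw'\rangle)^2\le2\|w-w'\|^2,$$
$$\operatorname{Var}\operatorname{tr}(PZ)\le2\operatorname{tr}P^2,\qquad \mathbb E\operatorname{tr}(PZPZ)\ge\tfrac12(\operatorname{tr}P)^2 .$$

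The proofs of all lemmas in this section are in Appendix A.

Given $t(B)=t$, we have $B_T=Z^\circ+t\Pi$, where $Z^\circ+g\Pi$ has the law of $Z$ for an independent $g\sim\mathcal N(0,1)$. The missing term can be restored at the cost of a factor two. Indeed, $\det_+$ and $\lambda_{\min}$ are monotone in the semidefinite order, and $g$ is symmetric. So if $H$ is independent of $g$ and $\tilde H=H+\tau g\Pi$, then for $j=1,2$,
$$\mathbb E(\det\nolimits_+H)^j\le2\,\mathbb E(\det\nolimits_+\tilde H)^j,\qquad \Pr(\lambda_{\min}H<x)\le2\Pr(\lambda_{\min}\tilde H<x). \tag{3}$$

For $m\le N+2$, a standard net argument shows that, with probability $1-e^{-cN}$,
$$\sup_{\|\lambda\|=1}\|A_\lambda\|\le C\sqrt N. \tag{4}$$

Now take $m=N+1$. Let $B_1,\dots,B_N$ be the matrices $A_\lambda$ as $\lambda$ runs through an orthonormal basis of $y^\perp$. They are independent standard matrices conditioned on $z^*B_iz=0$. The map
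$$G:\mathcal P\to\mathbb R^N,\qquad G(u)=(u^*B_iu)_{i\le N} \tag{5}$$
vanishes at $z$. It yields the lower bound on the sample size.

**Lemma 2.** *If $m\le N+1$, then with probability at least $1/2$, problem (P1) has a solution $x$ with $d(x,z)>0$.*

The Hessians below are sums of a square Wishart matrix and a small multiple of $Z$. The next three lemmas control such sums near the bottom of the spectrum.

**Lemma 3.** *Let $\theta>0$ and $W=X^\top X$.*

1. *Let $X$ be a standard Gaussian real matrix with $p$ columns and at least $p$ rows. Let $S_*>0$ solve $S_*^2+\theta S_*=p\theta$. Then for $x\ge0$,*
$$\Pr\big(\theta\operatorname{tr}(W+\theta)^{-1}>S_*+1+x\big)\le e^{-x^2}.$$
2. *Let $X$ be a standard Gaussian $N\times N$ matrix whose columns have been multiplied by fixed numbers in $[0,1]$. Then for every $\zeta>0$,*
$$\|\det(W+\theta)\|_{L^4}\le N^C\,N!\;e^{\zeta}(1+\theta/\zeta)^N .$$

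**Lemma 4.** *Let $R$ be a deterministic symmetric operator on $T$, and let $\sigma>0$.*

1. *Suppose $R\succ0$ and $a\ge0$, and let $g$ be a standard Gaussian vector independent of $Z$. Except with probability $\exp(-x^2/(2\sigma^2+2a^2))$,*
$$\min_{\|w\|=1}\big[\langle w,(R+\sigma Z)w\rangle-a\langle g,w\rangle\big]\ge-\tfrac14(2\sigma^2+a^2)\operatorname{tr}R^{-1}-x .$$
2. *If $R\succeq0$ and $\mu\ge\sigma$, then $\|\det_+(R+\mu+\sigma Z)\|_{L^2}\le\det(R+2\mu)$.*

Part 2 suffices for the second stage of the algorithm. The first stage needs a sharper estimate.

**Lemma 5.** *Let $R$ be deterministic and symmetric, and let $\theta,\sigma>0$. Suppose that*
$$\frac{\theta^2}{\sigma^2}\ge C\log N,\quad \Big|\frac\mu\theta-\frac32\Big|\le\frac1{200},\quad R+\tfrac34\theta\succ0,\quad \sigma^2\operatorname{tr}\big(R+\tfrac34\theta\big)^{-1}\le\Big(\frac43+\frac1{200}\Big)\theta .$$
*Then $H=R+\mu+\sigma Z$ satisfies*
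$$\Pr(\lambda_{\min}H<\theta/20)\le e^{-c\theta^2/\sigma^2},\qquad \|\det\nolimits_+H\|_{L^2}\le C\det(R+\theta)\,e^{(\mu-\theta)^2/\sigma^2}.$$

## V. Non-convex Loss on Spheres and Its Landscape

We first record when a local minimum can be followed efficiently. The function $\Gamma$ below defines a tube $\{\Gamma\le1\}$ in which the minimum should stay.

**Lemma 6.** *For each $A\ge1$ there is $A'$ with the following property. Let $g_\tau(u)$ be smooth in $(u,\tau)$, where $u\in\mathcal P$ and $\tau$ ranges over an interval of length at most $N^A$. Assume that its derivatives of orders one to three are bounded by $N^A$. Let $\Gamma(u,\tau)$ be $N^A$-Lipschitz within distance $N^{-A}$ of every critical point with $\Gamma\le1$.*

*Call a nondegenerate local minimum with $\Gamma\le1$* good *if $\Gamma<1/2$ and its Hessian is at least $N^{-A}$, and* bad *otherwise. On a grid of mesh $N^{-A'}$, suppose there is a good minimum at the first grid point and no bad minimum at any later one.*

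*Then that minimum extends to a smooth curve of local minima over the whole interval, with $\Gamma\le1$. Given its initial point to sufficient inverse-polynomial accuracy, gradient descent tracks the curve to any inverse-polynomial accuracy in polynomial time. This remains true if the gradients have sufficiently small inverse-polynomial errors.*

*Proof.* Take $A'=6A$, and let $u$ be a good minimum at a grid point $\tau_j$. Within distance $N^{-3A}$ of $(u,\tau_j)$, the Hessian is at least $N^{-A}/2$. For $\tau$ between $\tau_j$ and $\tau_{j+1}$, the gradient at $u$ has norm at most $N^{A-A'}$.

So this neighborhood contains a unique critical point of $g_\tau$. It lies within $2N^{2A-A'}$ of $u$, depends smoothly on $\tau$, and has $\Gamma\le1$. At $\tau_{j+1}$ it is not bad, hence it is good, and we continue by induction.

On each of these neighborhoods the function is strongly convex with condition number at most $2N^{2A}$. Gradient descent with warm starts therefore tracks the curve along any sufficiently fine inverse-polynomial grid. A gradient error $\epsilon$ adds $O(N^A\epsilon)$ to the tracking error. ∎

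Writing $x=\sqrt r\,u$, problem (P2) is equivalent to minimizing
$$h_r(u)=\tfrac r2\|\mathcal M(u)\|^2-\langle y,\mathcal M(u)\rangle$$
over $\mathcal P$. This family is smooth at $r=0$, where its minimizer is the top eigenvector of $A_y$.

**Theorem 1.** *Let $m=N+1$ and $\|z\|=1$. For every $\delta>0$ there is $C_\delta$ such that the following holds with probability $1-o(1)$. There is a smooth curve $u(r)$, $0\le r\le1-C_\delta\log N/N$, of local minima of $h_r$ such that $u(0)$ is the top eigenvector of $A_y$ and*
$$\Big|\frac{2s(u(r))}{1-r}-1\Big|\le\delta,\qquad \Big|\frac{\|y-r\mathcal M(u(r))\|^2}{N(1-r)^3}-1\Big|\le\delta,\qquad \nabla^2h_r(u(r))\succeq cN(1-r)^2 .$$
*The curve can be tracked in polynomial time, as in Lemma 6.*

The full proof is in Appendix B. Its idea is to describe a critical point by three scalars and to bound the expected number of local minima with given values of these scalars. The bound decays exponentially, at rate $N(1-r)$, away from one explicit triple. As long as $N(1-r)$ exceeds a large multiple of $\log N$, the minimum can neither leave a small tube around that triple nor become degenerate.

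## VI. Recovery at the Identifiability Threshold

Theorem 1 stops at distance of order $\sqrt{\log N/N}$ from $z$. This is too far for the usual analysis of Newton's method, because the Jacobian of $G$ is badly conditioned. To proceed, suppose for the moment that we also have a *hint*: a noisy observation of $zz^*$ that is independent of the data.

**Lemma 7.** *There are an absolute constant $\kappa_0$ and a polynomial-time procedure* Denoise *with the following property. Let $Y^2=\kappa N$ with $\kappa_0\le\kappa\le N^{20}$. Let $B_0=Yzz^*+Z_0$, where $Z_0$ is standard and independent of $G$. Put $k=\sqrt{\kappa_0/\kappa}\,\log N$. Given $(G,B_0,Y)$, the procedure returns a unit vector $\hat u$. There is an event $\mathcal E$ of probability at least $1-1/N$ such that*
$$\Pr\big(\mathcal E\cap\{Y^2s(\hat u)\ge x\}\big)\le Ck\,e^{4k-x/10}\qquad\text{for all }x\ge3 .$$
*The same holds if $G$ is known only to sufficient inverse-polynomial accuracy.*

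See Appendix C for the proof. The top eigenvector of the hint alone has $Y^2s$ of order $N$. The equations reduce this to $O(1+k)$.

Set $Y_j^2=2^j\kappa_0N$ for $0\le j\le J$, where $J$ is the largest integer with $2^J\kappa_0\le N^{20}$. Put $\alpha_0=Y_0$ and $\alpha_j=Y_{j-1}$ for $j\ge1$, so that $\sum_{i\le j}\alpha_i^2=Y_j^2$.

**Algorithm.** Steps 1–3 use only the first $N+1$ equations.

1. Rescale $y$ to have norm $\sqrt{N+1}$; this scaling is undone at the end. Track the minimum of $h_r$ from $r=0$ along a fine grid in $[0,2]$, using a fixed number of gradient steps per grid point. Keep all the resulting points.
2. For each kept point $u_{-1}$, repeat the following trial $N^C$ times. For $j=0,\dots,J$, draw a fresh standard matrix $Z_j$ and set
$$E_j=\alpha_j\,u_{j-1}u_{j-1}^*+Z_j,\qquad u_j=\mathrm{Denoise}\Big(G,\ \frac1{Y_j}\sum_{i\le j}\alpha_iE_i,\ Y_j\Big).$$
3. From each $u_J$, run Newton's method for $G(u)=0$. From the result $u$, form the candidate $x=\langle y,\mathcal M(u)\rangle^{1/2}\,u/\|\mathcal M(u)\|$. Discard any trial in which an operation is undefined.
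4. If equation $N+2$ is available, select the candidate with the smallest residual in it. Refine that candidate by further Newton steps.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Fix $z\in\mathbb F^n\setminus\{0\}$, an accuracy $\epsilon\in(0,1)$, and a noise vector $\eta$ with $\|\eta\|\le n^{-C}\|z\|^2$. Given the $A_i$ and $y=\mathcal M(z)+\eta$, the algorithm runs in time $n^C\log(2/\epsilon)$. With probability $1-o(1)$, uniformly in $z$, $\eta$ and $\epsilon$:*

1. *If $m\ge N+2$, it returns $x$ with $d(x,z)\le\epsilon\|z\|^2+Cn\|\eta\|$.*
2. *If $m=N+1$, it returns at most $n^C$ vectors, one of which satisfies the same bound.*

*Proof.* Assume first that $\eta=0$. After rescaling, $\|z\|^2\in[1/2,2]$ with high probability. Changing $\|z\|$ only rescales $h_r$ and its parameter $r$, so in the analysis we may take $\|z\|=1$. By Theorem 1, with probability $1-o(1)$ some kept point satisfies $s(u_{-1})\le C\log N/N$. We analyze the trials that start there.

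*An ideal trial.* Consider the same trial with genuine hints $E_j=\alpha_jzz^*+Z_j$. The matrix passed to Denoise at level $j$ is then $Y_jzz^*$ plus a standard matrix independent of the data. So Lemma 7 applies, with $k_j=2^{-j/2}\log N$ and an event $\mathcal E_j$.

Put $a_j=Y_j^2s(u_j)$. Integrating the tail bound gives
$$\sum_{j\le J}\mathbb E\big[(a_j-3-50k_j)_+\mathbf 1_{\mathcal E_j}\big]\le C\sum_jk_je^{-k_j}\le C,$$
because the $k_j$ form a geometric sequence. Also $J=O(\log N)$ and $\sum_jk_j=O(\log N)$. Hence $\sum_ja_j\le C\log N$ with probability $1-o(1)$.

Define
$$\Delta_j=\alpha_j(zz^*-u_{j-1}u_{j-1}^*),\qquad V=\sum_{j\le J}\|\Delta_j\|_F^2=2Y_0^2s(u_{-1})+2\sum_{j<J}a_j .$$
For a suitable absolute constant $C_1$, the event
$$\mathcal G=\{V\le C_1\log N,\ \ s(u_J)\le N^{-20}\}$$
has probability $1-o(1)$ in the ideal trial. By Markov's inequality, with probability $1-o(1)$ the data are such that $\mathcal G$ has conditional probability at least $3/4$. Fix such data.

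*Change of measure.* Let $\mathbb P$ and $\mathbb Q$ be the laws of $(E_0,\dots,E_J)$ in the ideal and actual trials. In both, $u_{j-1}$ is the same function of $E_0,\dots,E_{j-1}$. Put $X=\sum_j\langle\Delta_j,E_j-\alpha_jzz^*\rangle$. Comparing Gaussian densities one level at a time gives
$$\frac{d\mathbb Q}{d\mathbb P}=e^{-X-V/2},\qquad \mathbb E_{\mathbb P}\,e^{X-V/2}=1 .$$
The second identity shows that $X\le V/2+\log4$ with $\mathbb P$-probability at least $3/4$. On the intersection of this event with $\mathcal G$, the likelihood ratio is at least $N^{-C_1}/4$. Therefore
$$\mathbb Q\big(s(u_J)\le N^{-20}\big)\ge N^{-C_1}/8 .$$
So one of $N^{C_1+1}$ independent trials succeeds, with probability at least $1-e^{-N/8}$.

*Refinement.* The Jacobian of $G$ at $z$ is $\sqrt2$ times a standard Gaussian $N\times N$ matrix. Its least singular value is at least $1/N$ with probability $1-O(N^{-1/2})$ [21]. By (4), the second derivative of $G$ is $O(\sqrt N)$. Newton's method therefore converges quadratically to $z$ from every point within distance $N^{-2}$. This proves part 2.

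*Selection.* Let the list have at most $N^{C_2}$ members. Take enough Newton steps in Step 3 that a successful candidate has $d(x,z)\le\epsilon':=N^{-C_2-6}$. By (4), its residual in equation $N+2$ is at most $N\epsilon'$.

The list is independent of $A_{N+2}$, so the residual of each candidate $x$ has law $\mathcal N(0,d(x,z)^2)$. The probability that some candidate with $d(x,z)\ge N^{-3}$ has residual at most $3N\epsilon'$ is $O(N^{C_2+4}\epsilon')=o(1)$. The selected candidate thus lies in the basin of Newton's method, which proves part 1.

*Noise.* The functions $h_r$ and $\|G(u)\|^2=\|\mathcal M(u)\|^2-\langle y,\mathcal M(u)\rangle^2/\|y\|^2$, together with their derivatives, depend on $y$ with polynomial Lipschitz constants. So does the initial eigenvector, by the spectral gap in Appendix B.

If the exponent in the noise bound is large enough, Lemmas 6 and 7 therefore give the same estimates for Step 1 and for the ideal trial. The change of measure is unaffected. Newton's method now converges to a zero of the perturbed system within distance $CN\|\eta\|$ of $z$. Finally, we can arrange $CN\|\eta\|\le\epsilon'/2$, so the selection argument also applies. ∎

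## Appendix A: Identifiability and High Probability Bounds

### A. Proof of Lemma 1

The three objects are the components of $B$ in mutually orthogonal subspaces. Moreover $q(B)=\langle B,uu^*\rangle$ and $\langle\xi(B),w\rangle=\langle B,(wu^*+uw^*)/\sqrt2\rangle$, which gives their laws. The covariance of $\langle w,Zw\rangle$ and $\langle w',Zw'\rangle$ is $|w^*w'|^2$. This gives the first two relations.

In the real case, $\operatorname{Var}\operatorname{tr}(PZ)=\operatorname{tr}P^2$, and for all real $U,U'$,
$$\mathbb E\operatorname{tr}(UZU'Z)=\tfrac12\big(\operatorname{tr}U\operatorname{tr}U'+\operatorname{tr}(U^\top U')\big).$$
In the complex case, comparing covariances shows that $Z$ has the law of $(Z'+\mathsf J^\top Z'\mathsf J)/\sqrt2$. Here $Z'$ is a standard real $N\times N$ matrix and $\mathsf J$ is multiplication by $\sqrt{-1}$. The variance bound follows. Since $\operatorname{tr}(\mathsf JP)=0$,
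$$\mathbb E\operatorname{tr}(PZPZ)=\tfrac12\big((\operatorname{tr}P)^2+\operatorname{tr}P^2+\operatorname{tr}(\mathsf JP\mathsf JP)\big)\ge\tfrac12(\operatorname{tr}P)^2. \qquad∎$$

### B. Proof of Lemma 2

It suffices to treat $m=N+1$. Almost surely, $0$ is a regular value of $G$. At $z$ this holds because the Jacobian is a nondegenerate Gaussian matrix. Elsewhere it holds because $G$ is a smooth Gaussian field with nondegenerate values [22, Ch. 6].

A smooth map from a closed $N$-manifold to $\mathbb R^N$ has degree zero modulo two. So $G$ has a second zero $u$, which we choose as a function of $B_1,\dots,B_N$.

Let $\lambda=y/\|y\|$. Given $y$ and the $B_i$, the number $u^*A_\lambda u$ is a nondegenerate Gaussian with mean $\|y\|(1-s(u))\ge0$. It is positive with probability at least $1/2$. In that case $\mathcal M(u)$ is a positive multiple of $y$, so a multiple of $u$ solves (P1). ∎

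### C. Proof of Lemma 3

1) Let $X$ have $p'\ge p$ rows. Put $P=(W+\theta)^{-1}$ and $S=\theta\operatorname{tr}P$, and consider the vector field $U(X)=XP$. Direct differentiation gives
$$\langle X,U\rangle=p-S,\qquad \operatorname{div}U=\frac{(p'-p+S)S}{\theta}-\operatorname{tr}(WP^2)\ge\frac{S^2-S}\theta,$$
$$\langle\nabla S,U\rangle=-2\theta\operatorname{tr}(WP^3)\ge-\frac S{2\theta}.$$
For $\tau\ge0$, Gaussian integration by parts states that
$$\mathbb E\big[\langle X,U\rangle e^{\tau S}\big]=\mathbb E\big[(\operatorname{div}U+\tau\langle\nabla S,U\rangle)e^{\tau S}\big].$$
Let $M=\mathbb E[Se^{\tau S}]/\mathbb Ee^{\tau S}$. By Jensen's inequality, $M^2+\theta M-(1+\tau/2)M\le p\theta$. Hence $M\le S_*+1+\tau/2$. Integrating in $\tau$ gives $\log\mathbb Ee^{\tau S}\le\tau(S_*+1)+\tau^2/4$. Apply Markov's inequality with $\tau=2x$.

2) Expand $\det(W+\theta)$ in principal minors of $W$. A minor of order $N-j$ is at most a product of independent variables $\chi^2_N,\dots,\chi^2_{j+1}$, and this product has mean $N!/j!$. Since $\mathbb E(\chi_i^2)^4\le i^4e^{12/i}$, its $L^4$ norm is at most $(eN)^3N!/j!$. By Minkowski's inequality and $1/j!\le e^\zeta\zeta^{-j}$,
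$$\|\det(W+\theta)\|_{L^4}\le(eN)^3\sum_j\binom Nj\theta^j\frac{N!}{j!}\le(eN)^3N!\,e^\zeta(1+\theta/\zeta)^N. \qquad∎$$

### D. Proof of Lemma 4

1) Compare the following two Gaussian processes on the unit sphere:
$$-\langle w,(R+\sigma Z)w\rangle+a\langle g,w\rangle\qquad\text{and}\qquad-\langle w,Rw\rangle+\sqrt{2\sigma^2+a^2}\,\langle g,w\rangle .$$
They have the same mean, and by Lemma 1 the first has smaller increments. By the Sudakov–Fernique inequality [23], the first has the smaller expected maximum. Maximizing the second over all of $T$ bounds this expectation by $\frac14(2\sigma^2+a^2)\operatorname{tr}R^{-1}$. The first process has variance $\sigma^2+a^2$ at every point, so Gaussian concentration finishes the proof.

2) Put $P=(R+2\mu)^{-1}$. By concavity of $\log\det$,
$$\det\nolimits_+(R+\mu+\sigma Z)\le\det(R+2\mu)\,\exp\big(\sigma\operatorname{tr}(PZ)-\mu\operatorname{tr}P\big).$$
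The second moment of the exponential is at most $\exp(4\sigma^2\operatorname{tr}P^2-2\mu\operatorname{tr}P)$. This is at most $1$, because $P\preceq1/(2\mu)$ and $\sigma\le\mu$. ∎

### E. Proof of Lemma 5

Put $K=\theta^2/\sigma^2$ and $\Delta=\mu-\theta$. For $\tau\in[0,1]$ define
$$H_\tau=R+\theta+\tau\Delta+\sqrt\tau\,\sigma Z .$$

*Positivity.* Apply Lemma 4(1) to $R+\frac34\theta$, with noise level $\sqrt\tau\sigma$, $a=\sigma/10$ and $x=\theta/100$. For every $\tau\in[0,1]$,
$$\frac14+\tau\Big(\frac12-\frac1{200}\Big)-\Big(\frac\tau2+\frac1{400}\Big)\Big(\frac43+\frac1{200}\Big)-\frac1{100}>\frac1{20}.$$
Using both $w$ and $-w$, we conclude that for each $\tau$, except with probability $e^{-cK}$,
$$\langle w,H_\tau w\rangle>\frac\theta{20}+\frac\sigma{10}|\langle g,w\rangle|\qquad\text{for all unit }w. \tag{6}$$
This proves the first claim. Taking $w$ parallel to $H_\tau^{-1}g$ in (6) also gives $\|H_\tau^{-1}g\|\le10/\sigma$.

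*The mean of the log-determinant.* Choose a smooth concave $\psi:\mathbb R\to\mathbb R$ that equals $\log$ on $[\theta/20,\infty)$, is at least $\log$ on $(0,\infty)$, is affine on $(-\infty,0]$, and has $0\le\psi'\le40/\theta$. Then $\Phi(H)=\operatorname{tr}\psi(H)$ is concave, $\det_+\le e^\Phi$, and $\Phi(H_0)=\log\det(R+\theta)$.

With $Z'$ an independent copy of $Z$, Gaussian integration by parts gives
$$\frac d{d\tau}\mathbb E\Phi(H_\tau)=\mathbb E\Big[\Delta\operatorname{tr}\psi'(H_\tau)+\frac{\sigma^2}2\,\mathbb E_{Z'}\nabla^2\Phi(H_\tau)[Z',Z']\Big].$$
Suppose $H_\tau\succ\theta/20$, and put $P=H_\tau^{-1}$. The second derivative is then $-\operatorname{tr}(PZ'PZ')$. By Lemma 1, the bracket is at most
$$\Delta\operatorname{tr}P-\tfrac14\sigma^2(\operatorname{tr}P)^2\le\Delta^2/\sigma^2 .$$
Otherwise, which happens with probability at most $e^{-cK}$, concavity bounds the bracket by $CN$. Since $K\ge C\log N$,
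$$\mathbb E\Phi(H_1)\le\log\det(R+\theta)+\Delta^2/\sigma^2+1. \tag{7}$$

*Fluctuations.* For the standard Gaussian measure, $\mathbb Ee^{Qf}\le e^{\mathbb Ef}$, where $Qf(x)=\inf_{x'}[f(x')+\frac12\|x-x'\|^2]$ [19]. If $\varphi$ is concave and $f=\varphi+\frac12\|\nabla\varphi\|^2$, then $\varphi\le Qf$. Hence
$$\log\mathbb Ee^\varphi\le\mathbb E\varphi+\tfrac12\mathbb E\|\nabla\varphi\|^2 .$$
Apply this to $\varphi=2\Phi(H_1)$, as a function of the Gaussian coordinates of $Z$. By Lemma 1, $\|\nabla\varphi\|^2\le8\sigma^2\|\psi'(H_1)\|_F^2$. By the consequence of (6) noted above,
$$\mathbb E\|\psi'(H_1)\|_F^2=\mathbb E\|\psi'(H_1)g\|^2\le\frac{100}{\sigma^2}+\frac{CN}{\theta^2}e^{-cK/2}\le\frac C{\sigma^2}.$$
Together with (7), this proves the second claim. ∎

## Appendix B: Non-convex Landscape

### A. The Kac–Rice formula

For both of our objectives, the gradient has the form $\Psi(u,F(u))$, where $F(u)$ is a residual vector. For fixed $F$, the pair $(F(u),\Psi(u,F))$ is Gaussian. Critical points thus correspond to zeros of the Gaussian field
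$$(u,F)\mapsto\big(F(u)-F,\ \Psi(u,F)\big).$$
At a zero, its Jacobian determinant equals that of the Hessian, up to sign. The field has nondegenerate values on the regions we consider.

The weighted Kac–Rice formula [22, Theorems 6.2 and 6.4] then gives the expected number of nondegenerate local minima with a property $\mathcal B$ as
$$\iint p_{u,F}\;\mathbb E\big[\det\nolimits_+(\text{Hessian})\,\mathbf 1_{\mathcal B}\ \big|\ F(u)=F,\ \Psi(u,F)=0\big]\,dF\,du. \tag{8}$$
Here $p_{u,F}$ is the density of $(F(u),\Psi(u,F))$ at $(F,0)$.

The volume of $\mathcal P$ in the coordinate $s$ and the areas of unit spheres satisfy
$$du=\tfrac12|S^{N-1}|\,s^{N/2-1}(1-s)^{\beta/2-1}ds,\qquad |S^{N-1}||S^N|=\frac{2(2\pi)^N}{(N-1)!}. \tag{9}$$

### B. Proof of Theorem 1

Put $\rho=1-r$ and $K=N\rho\ge C_\delta\log N$. Write the residual as $F(u)=y-r\mathcal M(u)=f\lambda$, with $f>0$ and $\|\lambda\|=1$. Let $q=q(A_\lambda)$ and $t=t(A_\lambda)$. For a small constant $\varepsilon=\varepsilon(\delta)$, define the tube by
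$$\chi=\Big(\frac s\rho,\frac q{\sqrt K},\frac t{\sqrt K}\Big),\qquad\chi_*=\Big(\frac12,\frac32,\frac12\Big),\qquad\Gamma=\frac{\|\chi-\chi_*\|}\varepsilon .$$
In Steps 1–3, $r>0$ is fixed.

**Step 1: the density of local minima.** By (1), the gradient of $h_r$ is $-\sqrt2f\,\xi(A_\lambda)$. At a critical point, (1) and (2) give
$$f=(\rho-s)q+st,\qquad\nabla^2h_r=2rH,\qquad H=W+\mu-\sigma t\,\Pi-\sigma Z^\circ, \tag{10}$$
where $\sigma=f/r$, $\mu=\sigma q$ and $W=\sum_i\xi(A_i)\xi(A_i)^\top$.

Rotate the equations so that $A_\lambda$ is one of them. The conditioning in (8) makes each of the other $N$ matrices orthogonal to $zz^*-ruu^*$. Hence $W=X^\top X$, where $X$ is a standard Gaussian $N\times N$ matrix except that its column in direction $v$ has smaller variance. Given $q$ and $t$, the matrices $W$ and $Z^\circ$ are independent.

Each coordinate of $F(u)$ has variance
$$D=V+2s(1-s),\qquad\text{where } V=(\rho-s)^2+s^2 .$$
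Use polar coordinates for $F$, and integrate over $(q,t)$, which determine $f$ by (10). The factors in (8) are:

- $|S^N|f^N$, from polar coordinates;
- $(2\pi D)^{-N/2}$, from the components of $F$ orthogonal to $\lambda$;
- $(4\pi f^2)^{-N/2}$, from the gradient;
- $(2\pi)^{-1}e^{-(q^2+t^2)/2}$, from $(q,t)$;
- $(2r)^N\det_+H$, from the Hessian.

By (9), the density of local minima with property $\mathcal B$, in the variables $(s,q,t)$ and inside the tube, is at most
$$\frac{N^C}{N!}\Big(\frac{2r^2s}D\Big)^{N/2}e^{-(q^2+t^2)/2}\ \mathbb E[\det\nolimits_+H\ \mathbf 1_{\mathcal B}]. \tag{11}$$

**Step 2: the determinant.** Define
$$p=\frac1{1-s+\sqrt{V/2}},\qquad b^2=Np\sqrt{2V},\qquad\theta=\sigma\Big(q-\frac b2\Big),\qquad\zeta=b\Big(q-\frac b2\Big),$$
with $b>0$. At $\chi=\chi_*$ we have
$$p=1,\quad b=\sqrt K,\quad f=\rho\sqrt K,\quad\theta=\sigma\sqrt K=\frac{N\rho^2}r,\quad\mu=\frac{3\theta}2,\quad\sigma t=\frac\theta2,\quad\zeta=K. \tag{12}$$
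In the tube, these relations hold up to factors $1+O(\varepsilon)$, uniformly in $r$.

For $\theta=N\rho^2/r$, the positive root of $S^2+\theta S=N\theta$ is exactly $K$. The root increases with $\theta$, and its ratio to $\theta$ decreases. So it is $(1+O(\varepsilon))K$ throughout the tube.

Let $W'$ be the compression of $W$ to $\ker\Pi$. By Lemma 3(1), except with probability $e^{-\varepsilon^2K^2}$,
$$\theta\operatorname{tr}(W'+\theta)^{-1}\le(1+O(\varepsilon))K. \tag{13}$$
Put $R=W-\sigma t\Pi$, so that $R+\frac34\theta\succeq\theta/5$. On the event (13), eigenvalue interlacing gives
$$\theta\operatorname{tr}\big(R+\tfrac34\theta\big)^{-1}\le\tfrac43(1+O(\varepsilon))K+10 .$$
Thus Lemma 5 applies conditionally on $W$, once $Z^\circ$ is replaced by $Z$ using (3). Note that $\det(R+\theta)\le\det(W+\theta)$, that $(\mu-\theta)^2/\sigma^2=b^2/4$, and that $\theta/\zeta=f/(rb)$.

Off the event (13), use $R\preceq W$ and Lemma 4(2). Then apply Lemma 3(2) to $\det(W+2\mu)$, with $2\mu\zeta/\theta$ in place of $\zeta$. This loses a factor $e^{O(K)}$. By Hölder's inequality, the probability $e^{-\varepsilon^2K^2}$ absorbs the loss. Altogether,
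$$\|\det\nolimits_+H\|_{L^2}\le N^CN!\ e^{qb-b^2/4}\Big(1+\frac f{rb}\Big)^N,\qquad\Pr\Big(\lambda_{\min}H<\frac\theta{20}\Big)\le Ce^{-cK}. \tag{14}$$

**Step 3: the exponent.** By (11), (14) and Cauchy–Schwarz, the density is at most $N^Ce^{\Sigma}\Pr(\mathcal B)^{1/2}$. Here the probability is under the conditional law, and
$$\Sigma=\frac N2\log\frac{2s}D+N\log\Big(r+\frac fb\Big)+qb-\frac{b^2}4-\frac{q^2+t^2}2 .$$
Apply $\log x\le px-1-\log p$ to the second term. Substitute $f$ from (10), put $\omega=Np/b$, and complete the squares in $q$ and $t$. The leftover constant is
$$\frac{b^2}4+\frac{\omega^2V}2+Np(1-s)-N .$$
It vanishes, because each of its first two terms equals $\frac12Np\sqrt{V/2}$.

Next put $\ell=\sqrt{V/2}\,/s$. Then $D/(2s)=1-s+s\ell^2$ and $1/p=1-s+s\ell$. Hence $D/(2s)-p^{-2}=s(1-s)(\ell-1)^2$. We obtain
$$\Sigma\le-\frac N2\log\big(1+p^2s(1-s)(\ell-1)^2\big)-\frac12\big(q-b-\omega(\rho-s)\big)^2-\frac12(t-\omega s)^2. \tag{15}$$

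As a function of $s/\rho$, the quantity $\ell^2=\frac12(1+(\rho/s-1)^2)$ equals $1$ at $1/2$ and has nonzero derivative there. So in the tube, the first term of (15) is at most $-cK(s/\rho-1/2)^2$.

The two centers $(b+\omega(\rho-s))/\sqrt K$ and $\omega s/\sqrt K$ are Lipschitz in $s/\rho$, uniformly in $\rho$. At $s/\rho=1/2$ they equal $3/2$ and $1/2$. Consequently,
$$\Sigma\le-cK\|\chi-\chi_*\|^2 .$$
The expected number of local minima in the tube with $\Gamma\ge1/2$ or $\lambda_{\min}H<\theta/20$ is therefore at most $N^Ce^{-c\varepsilon^2K}$. Every other local minimum in the tube has Hessian at least $r\theta/10\ge cN\rho^2$.

**Step 4: the initial point and continuation.** At $r=0$ we have $\lambda=y/\|y\|$. Up to an error $o(\sqrt N)$ in operator norm, $A_\lambda$ is a standard matrix plus $\sqrt Nzz^*$. By the theory of spiked Wigner matrices [24], with probability $1-o(1)$:

- its top eigenvalue is $(3/2+o(1))\sqrt N$;
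- its second eigenvalue is $(\sqrt2+o(1))\sqrt N$;
- its top eigenvector has $s=1/2+o(1)$.

The identity $\|y\|=(1-s)q+st$ then gives $t=(1/2+o(1))\sqrt N$. So this eigenvector has $\Gamma=o(1)$ and Hessian at least $cN$.

On the event (4), the smoothness hypotheses of Lemma 6 hold with an absolute exponent $A$. For $\Gamma$ this uses that $s$, $1-s$ and $f$ are all at least $1/N$ at critical points in the tube. If $C_\delta$ is large, Step 3 and a union bound exclude bad minima at all positive grid points.

Lemma 6 now gives the curve. The estimates on $s$ and $f^2$ follow from $\Gamma\le1$ and (12). The Hessian bound extends between grid points by the derivative bounds. ∎

## Appendix C: Denoising with a Hint

We prove Lemma 7. The procedure Denoise follows a local minimum of
$$g_\theta(u)=\tfrac12\|G(u)\|^2-\nu\,u^*B_0u,\qquad\nu=\theta/Y,$$
as $\theta$ decreases from $\theta_0=C_*N$ to $\theta_1=\kappa_0(\log N)^2/Y^2$. In this appendix $k=\sqrt{N\theta}$. At $\theta=\theta_1$ this is the $k$ of the lemma.

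Write $G(u)=\gamma\lambda$, with $\gamma\ge0$ and $\|\lambda\|=1$, and define
$$a=Y^2s,\qquad b=\frac{Y^2\gamma^2}\theta,\qquad\Lambda=L(k+\log N),\qquad\Gamma=\frac{a+b}\Lambda,\qquad\sigma^2=\gamma^2+\nu^2 .$$

We choose the absolute constants $C_*$, $L$ and $\kappa_0$ in that order, each sufficiently large. Fix a small absolute $\varepsilon>0$. For large $\kappa_0$ we have $N\le\varepsilon Y^2$, $\Lambda\le\varepsilon Y^2$ and $\Lambda^2\le\varepsilon\theta Y^2$ on the whole interval. So in the tube $\{\Gamma\le1\}$,
$$s\le\varepsilon,\qquad\gamma^2\le\varepsilon\theta,\qquad\sigma^2\le\frac{2\varepsilon\theta^2}\Lambda,\qquad\frac{ab}{\theta Y^2}\le\varepsilon. \tag{16}$$

### A. The initial point

Assume (4) and $\|Z_0\|\le C\sqrt N$. By (1), on the geodesic ball $\{s\le1/10\}$,
$$\nabla^2g_{\theta_0}\succeq2\theta_0(1-2s)-CN-C\theta_0/\sqrt\kappa\succeq\theta_0 .$$
The gradient at $z$ has norm at most $C\theta_0/\sqrt\kappa$. So the ball contains a unique local minimum, within distance $C/\sqrt\kappa$ of $z$. There $\gamma^2\le CNs$, so $a+b\le CN$, and $\Gamma<1/2$ for large $L$.

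The top eigenvector of $B_0$ is also within distance $C/\sqrt\kappa$ of $z$. Gradient descent started from it converges linearly to this minimum.

### B. The density of local minima

Fix $\theta$. Almost surely no critical point has $s=0$ or $\gamma=0$. Put $t=t(B_\lambda)$, $t_0=q(Z_0)$ and $Q=t^2+t_0^2$, where $B_\lambda=\sum_{i\ge1}\lambda_iB_i$. Since $z^*B_\lambda z=0$, identity (2) gives
$$\xi_v:=\langle\xi(B_\lambda),v\rangle=-\frac{(1-s)\gamma+st}{\sqrt{2s(1-s)}} .$$

The gradient is $\sqrt2(\gamma\,\xi(B_\lambda)-\nu\,\xi(B_0))$, and $\xi(B_0)$ has mean $Y\sqrt{2s(1-s)}\,v$. Given $\gamma$ and $t$, its density at zero is $(4\pi)^{-N/2}\sigma^{-(N-1)}\nu^{-1}e^{-\omega^2/2}$, where
$$\omega=Y\sqrt{2s(1-s)}-\frac{\gamma\xi_v}\nu=\sqrt{1-s}\Big(\sqrt{2a}+\frac b{\sqrt{2a}}\Big)+t\sqrt{\frac{ab}{2(1-s)\theta Y^2}} .$$
By (16),
$$\frac{\omega^2}2\ge\frac{a+b}4+\frac{b^2}{16a}-\varepsilon t^2. \tag{17}$$

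The other factors in (8) are:

- $|S^{N-1}|\gamma^{N-1}$, from polar coordinates;
- $(2\pi s(2-s))^{-(N-1)/2}$, from the components of $G$ orthogonal to $\lambda$;
- at most $Cs^{-1/2}e^{-Q/2}$, from the density of $(q(B_\lambda),t,t_0)$ given $z^*B_\lambda z=0$;
- $2^N\det_+H$, where $H=\frac12\nabla^2g_\theta$.

Put $w=\nu^2/\sigma^2$. Use (9), the bound $|S^{N-1}|\le C\sqrt N\,|S^N|$, and
$$(1-s/2)^{-N/2}\le e^{\varepsilon a},\qquad\frac{ds\,d\gamma}{s\nu}=\frac{da\,db}{2a\sqrt{b\theta}} .$$
The density of local minima with property $\mathcal B$, in the variables $(a,b,t,t_0)$ and inside the tube, is then at most
$$\frac{C\sqrt N}{(N-1)!}\cdot\frac{(1-w)^{(N-1)/2}}{a\sqrt{b\theta}}\ e^{\varepsilon a-(Q+\omega^2)/2}\ \mathbb E[\det\nolimits_+H\ \mathbf 1_{\mathcal B}]. \tag{18}$$
Unlike in Appendix B, we must now avoid losing powers of $N$.

### C. The determinant

By (1), under the conditional law, $H+\gamma g\Pi$ is distributed as $W+E+\sigma Z$. Here $Z$ is independent of $W$, and
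$$E=\theta(1-s)+\nu t_0-\gamma^2+(\gamma t-\theta s)\Pi,\qquad\|E-\theta\|\le\theta\big(3\varepsilon+\sqrt{2\varepsilon Q/\Lambda}\big). \tag{19}$$

We have $W=X^\top X$, where $X$ is $N\times N$ with independent entries. Call the row belonging to $B_\lambda$ and the column in direction $v$ *special*. Their common entry is the constant $\xi_v$. All other entries are centered Gaussian. They have variance $w$ in the special row, variance $s/(2-s)\le s$ in the special column, and variance $1$ in the remaining *ordinary* block.

Put $\vartheta=2\theta(2+\varepsilon Q/\Lambda)$, so that $E\preceq\vartheta/2$. By (3) and Lemma 4(2),
$$\mathbb E\big[(\det\nolimits_+H)^2\,\big|\,W\big]\le2\det(W+\vartheta)^2. \tag{20}$$

By the Cauchy–Binet formula, $\det(W+\vartheta)=\sum_{|I|=|I'|}\vartheta^{N-|I|}\det(X_{I,I'})^2$. Only one entry of $X$ has nonzero mean. So the expectation of each squared minor is a sum, over matchings of its rows to its columns, of products of second moments.

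The number of matchings in the ordinary block that leave $i$ rows and $i$ columns unmatched is
$$M_i=\binom{N-1}i^2(N-1-i)!\le(N-1)!\,\frac{N^i}{(i!)^2}.$$
Sorting by how the special row and column are matched gives
$$\begin{aligned}\mathbb E\det(W+\vartheta)&\le\sum_iM_i\big[\vartheta^{i+1}+\vartheta^i\xi_v^2+i\vartheta^i(w+s)+i^2\vartheta^{i-1}ws\big]\\&\le(N-1)!\ e^{2\sqrt{N\vartheta}}\,\big[\xi_v^2+\vartheta(1+Nw+Ns)+Nws\big].\end{aligned} \tag{21}$$

Since $k\le\Lambda$, we have $2\sqrt{N\vartheta}\le4k+\varepsilon Q$. Also $\xi_v^2\le2\theta b/a+2st^2$, $s\le a\theta$ and $Ns\le a$. So the last bracket in (21) is at most
$$C\theta\,(1+Nw)(1+a)(1+Q)(1+b/a).$$
Finally,
$$(1+Nw)(1-w)^{(N-1)/2}\le C(1-w)\le C\min(1,b/\theta).$$
Substituting these bounds and (17) into (18), the density of all local minima in the tube is at most
$$Ck\,e^{4k}\,\min\Big(1,\frac b\theta\Big)\,\frac{1+b/a}{a\sqrt b}\,\exp\Big(-\frac{a+b+Q}5-\frac{b^2}{16a}\Big). \tag{22}$$

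### D. Excluding bad minima

The singularity of (22) at $a=0$ is integrable, because
$$\int_0^\infty\sqrt b\,(1+b/a)\,e^{-b^2/(16a)}\,db\le C(a^{3/4}+a^{1/4}).$$
Since $\theta\ge N^{-21}$, the expected number of minima in the tube with $\Gamma\ge1/2$ or $Q>\Lambda$ is at most $N^Ce^{4k-\Lambda/20}$.

Now suppose $Q\le\Lambda$, so that $E\succeq3\theta/4$ by (19). Let $W''$ be the Gram matrix of the ordinary block. By interlacing and Lemma 3(1), except with probability $e^{-\Lambda}$,
$$\theta\operatorname{tr}(W+\theta/4)^{-1}\le4\big(1+\theta\operatorname{tr}(W''+\theta)^{-1}\big)\le4(k+2+\sqrt\Lambda)\le12\Lambda .$$
Apply Lemma 4(1) to $W+\theta/4$, with no linear term and with $x=\theta/8$. Together with (3) and (16), this gives
$$\Pr(\lambda_{\min}H<\theta/4)\le4e^{-\Lambda}.$$

To use this in (18) we need a second moment. Let $X_{\rm col}$ be the special column, and let $X_{\rm row}$ be the special row without its entry $\xi_v$. Then
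$$\det(W+\vartheta)\le\det(W''+\vartheta)\,\big(1+\|X_{\rm row}\|^2/\vartheta\big)\big(\vartheta+\|X_{\rm col}\|^2\big).$$
The three factors are independent. Lemma 3(2), with $\zeta=\sqrt{N\vartheta}$, shows that the $L^2$ norm of the product is at most $N^C$ times the right side of (21).

By (20) and Cauchy–Schwarz, the expected number of minima in the tube with $Q\le\Lambda$ and $\lambda_{\min}H<\theta/4$ is at most $N^Ce^{4k-\Lambda/2}$.

### E. Conclusion

Under the norm bounds of part A, the smoothness hypotheses of Lemma 6 hold with an absolute exponent. For large $N$, this exponent does not depend on $L$ or $\kappa_0$. Since $\Lambda=L(k+\log N)$, we can choose $L$ so that a union bound excludes bad minima at all grid points.

Let $\mathcal E$ be the event that this holds together with the norm bounds. Its probability is at least $1-1/N$. On $\mathcal E$, Denoise finds, to within distance $N^{-30}$, a nondegenerate local minimum of $g_{\theta_1}$ that lies in the tube. By Lemma 6, it does so even if $G$ is given with sufficiently small inverse-polynomial error.

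For $x\ge1$, integrating (22) over $\{a\ge x\}$ shows that the probability that such a minimum has $a\ge x$ is at most $Cke^{4k-x/5}$. The computed point satisfies $Y^2s(\hat u)\le2a+1$, which gives the stated bound. ∎
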